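# Sharp consistency thresholds for weighted $L^2$-type tests for the inverse Gaussian distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allison, Betsch, Ebner and Visagie proved that their bootstrap tests for the inverse Gaussian distribution are consistent if $\mathbb E[X+X^{-1}]<\infty$ and, when moment estimators are used, $\mathbb EX^2<\infty$. We determine how far these conditions can be relaxed. We consider bounded monotone weights, which include the proposed ones, and exclude point masses and the Lévy laws, which no level-$\alpha$ test can detect. No negative moment is needed. With maximum likelihood estimators, the weakest sufficient moment condition is $\mathbb EX^{2/5}<\infty$. With moment estimators and a level of at most $10\%$, it is $\mathbb EX<\infty$. Against Pareto laws, the power of the first test tends to zero for tail indices below $1/4$, and at these levels the second test is inconsistent exactly for indices in $[1/2,1)$. The Bonferroni combination of the two tests is consistent without any moment condition.

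## 1 Introduction

The inverse Gaussian law $\mathrm{IG}(\mu,\lambda)$, $\mu,\lambda>0$, describes the time a Brownian motion with positive drift needs to reach a given level, see Chhikara and Folks (1989). Its density is
$$f(x;\mu,\lambda)=\sqrt{\frac{\lambda}{2\pi x^3}}\exp\Big(-\frac{\lambda(x/\mu-1)^2}{2x}\Big),\qquad x>0.$$
The driftless case $\mu=\infty$ gives the Lévy laws, which do not belong to the family $\mathcal{IG}$ of inverse Gaussian laws. Let $X,X_1,X_2,\dots$ be iid. positive random variables with distribution function $F$, and put $\bar F=1-F$. Tests of $H_0:\mathbb P^X\in\mathcal{IG}$ have been based on the empirical distribution function (O'Reilly and Rueda, 1992), the Laplace transform (Henze and Klar, 2002) and a variance ratio (Villaseñor and González-Estrada, 2015).

Allison et al. (2019) start from a characterization due to Betsch and Ebner (2021). If $\mathbb E[X+X^{-1}]<\infty$, then $X\sim\mathrm{IG}(\mu,\lambda)$ if, and only if,
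$$\mathbb E\Big[\frac12\Big(\frac{\lambda}{\mu^2}+\frac3X-\frac{\lambda}{X^2}\Big)\min\{X,x\}\Big]=F(x),\qquad x>0.\tag{1}$$
With the sample mean $\overline X_n$ and an estimator $\lambda_n$ of $\lambda$, their statistic is $T_n=n\int_0^\infty U_n(\overline X_nt)^2w(t)\,dt$, where
$$U_n(x)=\frac1n\sum_{j=1}^n\Big[\frac12\Big(\frac{\lambda_n}{\overline X_n^2}+\frac3{X_j}-\frac{\lambda_n}{X_j^2}\Big)\min\{X_j,x\}-\mathbf 1\{X_j\le x\}\Big].$$
The hypothesis is rejected if $T_n>c_n$. Here $c_n$ is the empirical $(1-\alpha)$-quantile of the statistic over $b$ samples of size $n$ from $\mathrm{IG}(1,\lambda_n/\overline X_n)$, with the parameters re-estimated in each sample. Superscripts ML and MO indicate maximum likelihood and moment estimation. The MO test is the one recommended for applications.

In their Section 6, Allison et al. (2019) prove consistency under $\mathbb E[X+X^{-1}]<\infty$, and additionally $\mathbb EX^2<\infty$ for the MO test. We know of no weaker sufficient condition and of no counterexample. For other weighted $L^2$-tests, moment conditions have turned out to be unnecessary: Csörgő (1989) showed that the BHEP test of normality detects every alternative. The recent consistency theory for composite kernel Stein tests by Huang and Niu (2025) assumes that the estimator converges to a point of the parameter space, which fails in our setting. For a fixed target law, Gorham and Mackey (2017) showed that kernel Stein discrepancies can overlook mass that escapes to infinity, and Liu and Briol (2025) showed that a few outliers can force a rejection. In the examples below, outliers force acceptance.

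Unless stated otherwise, we use the following conventions.

- The weight $w:[0,\infty)\to(0,\infty)$ is continuous, non-increasing and integrable, with $w(0)=1$. This covers both proposed weights, $e^{-at}$ and $e^{-at^2}$, for all $a>0$. We put $W=\int_0^\infty w(t)\,dt$.
- The level $\alpha\in(0,1)$ is fixed, and $b=b_n\to\infty$. The rejection probability is $\beta_n$, and consistency means $\beta_n\to1$.
- An *alternative* is a non-degenerate law on $(0,\infty)$ that is neither inverse Gaussian nor Lévy. Lévy laws are total variation limits of members of $\mathcal{IG}$, so no test of level $\alpha$ has power above $\alpha$ against them.

**Theorem 1.1.** *Let $\psi:(0,\infty)\to[0,\infty)$ be non-decreasing.*

*(a) The ML test is consistent against every alternative with $\mathbb E\psi(X)<\infty$ if, and only if, $\liminf_{x\to\infty}\psi(x)/x^{2/5}>0$.*

*(b) For $\alpha\le0.1$, the MO test is consistent against every alternative with $\mathbb E\psi(X)<\infty$ if, and only if, $\liminf_{x\to\infty}\psi(x)/x>0$. Sufficiency holds for every $\alpha$.*

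*If the respective condition fails (with $\alpha\le0.1$ in (b)), some alternative with a density satisfies $\mathbb E\psi(X)<\infty$ and $\liminf_n\beta_n=0$.*

The counterexamples in Theorem 1.1 have irregular tails. However, both tests also fail against standard laws, such as Pareto and reciprocal gamma distributions.

**Theorem 1.2.** *Consider an alternative with $\mathbb EX^{-1}<\infty$ and $\bar F(x)\sim cx^{-\gamma}$ as $x\to\infty$, where $c,\gamma>0$.*

*(a) $\beta_n^{ML}$ tends to $0$ if $\gamma<1/4$, to a limit in $(0,1)$ if $\gamma=1/4$, and to $1$ if $\gamma>1/4$.*

*(b) For $\alpha\le0.1$, the MO test is inconsistent if, and only if, $1/2\le\gamma<1$. If $1/2<\gamma<1$, then $\beta_n^{MO}$ tends to a limit in $(0,1)$ that does not depend on $w$.*

The two non-trivial limits are given in (16) and (17). The failures of the two tests are complementary.

**Theorem 1.3.** *Reject $H_0$ if the ML test at level $\alpha_1\in(0,1)$ or the MO test at level $\alpha_2\in(0,1)$ rejects. This procedure is consistent against every alternative.*

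For the two proposed weights, the bootstrap validity proved by Allison et al. (2019) shows that this procedure has asymptotic level at most $\alpha_1+\alpha_2$ under each law in $\mathcal{IG}$.

Informally, the exponent $2/5$ arises as follows. A single observation of size $x\gg n$ reduces $T_n^{ML}$ to order $n^2/x+1/n$. It also makes the bootstrap samples resemble Lévy samples, for which the statistic has order $n^{-1/2}$. The test therefore accepts once $x\gg n^{5/2}$.

Section 2 provides representations of the statistics. Section 3 treats their null distributions when the shape parameter may tend to zero, and Section 4 gives laws of large numbers that need no moments. In Section 5 we derive the behavior of the bootstrap tests, including an asymptotic power formula for the ML test under every alternative with infinite mean. Section 6 contains the counterexamples, and Section 7 concludes.

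## 2 Estimation of the parameters and representations of the statistics

Put $H_n=n^{-1}\sum_jX_j^{-1}$ and $s_n^2=n^{-1}\sum_j(X_j-\overline X_n)^2$. The ML and MO estimators of $\lambda$ are
$$\widehat\lambda_n=(H_n-1/\overline X_n)^{-1}\quad\text{and}\quad\widetilde\lambda_n=\overline X_n^3/s_n^2.$$
The corresponding estimators of the shape $\varphi=\lambda/\mu$ are $\widehat\varphi_n=\widehat\lambda_n/\overline X_n$ and $\widetilde\varphi_n=\widetilde\lambda_n/\overline X_n$. For a non-degenerate law, they are almost surely (a.s.) well defined for large $n$. We have
$$n\widetilde\varphi_n=\bigg(\frac{\sum_jX_j^2}{(\sum_jX_j)^2}-\frac1n\bigg)^{-1}\ge1,\qquad R_n:=\frac{\widetilde\lambda_n}{\widehat\lambda_n}=\widetilde\varphi_n(\overline X_nH_n-1).\tag{2}$$
For $m>0$, let $\|g\|_m^2=\int_0^\infty g(mt)^2w(t)\,dt$, so that $T_n=n\|U_n\|_{\overline X_n}^2$. Note that
$$m\|g\|_m^2=\int_0^\infty g(x)^2w(x/m)\,dx\ \text{ is non-decreasing in $m$ and at most }\int_0^\infty g(x)^2dx.\tag{3}$$
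With $\xi(x,y)=\frac12(3x/y-1)\mathbf 1\{x<y\}$, define for $x>0$
$$A(x)=\mathbb E\,\xi(x,X),\qquad B(x)=\mathbb E\frac{(X-x)_+}{X^2},\qquad M(x)=\mathbb E\min\{X,x\}.$$
These functions exist for every $F$, since $|A|\le\bar F$ and $B(x)\le1/(4x)$. Let $A_n,B_n,M_n,\bar F_n$ be the empirical versions, and put
$$C_n=1-M_n/\overline X_n\in[0,1],\qquad J_n=\widehat\lambda_nB_n-\widehat\varphi_nC_n.$$
Since $B_n\le H_n$ and $\widehat\lambda_nH_n=1+\widehat\varphi_n$,
$$0\le\widehat\lambda_nB_n(x)\le\min\{1+\widehat\varphi_n,\ \widehat\lambda_n/(4x)\}.\tag{4}$$
Throughout, $K$ denotes a finite constant whose value may change, $X_{(j)}$ is the $j$th order statistic, and "w.h.p." means with probability tending to one.

**Lemma 2.1.** *We have*
$$U_n^{ML}=A_n+\tfrac12J_n,\qquad U_n^{MO}=\tfrac12(1-R_n)+A_n+\tfrac12R_nJ_n.\tag{5}$$
*Moreover, $|U_n^{MO}-U_n^{ML}|\le\frac12|R_n-1|(1+\widehat\varphi_n)$, and*
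$$\Big|\sqrt{T_n^{MO}/n}-\tfrac12\sqrt W\,|R_n-1|\Big|\le(1+R_n)\,e_n,\tag{6}$$
*where $e_n=\|\bar F_n\|_{\overline X_n}+\sqrt{\widehat\varphi_n(1+\widehat\varphi_n)}+\widehat\varphi_n\sqrt W$.*

**Proof.** Inserting $\min\{X_j,x\}=X_j-(X_j-x)_+$ into the definition of $U_n$ gives
$$U_n=\tfrac12\big(1-\lambda_n/\widehat\lambda_n\big)+A_n+\tfrac12\lambda_n\big(B_n-C_n/\overline X_n\big),$$
which is (5). Hence $U_n^{MO}-U_n^{ML}=\frac12(R_n-1)(J_n-1)$, and $|J_n-1|\le1+\widehat\varphi_n$ by (4). Since $\int_0^\infty\min\{u,v/x\}^2dx=2uv$, (3) and (4) give $\|\widehat\lambda_nB_n\|^2_{\overline X_n}\le\widehat\varphi_n(1+\widehat\varphi_n)$. Now (6) follows from the triangle inequality. ∎

**Lemma 2.2.** *Let $F$ be non-degenerate. Then $\widehat\lambda_n$, $\widehat\varphi_n$ and $\widetilde\varphi_n$ are a.s. eventually bounded by a constant. If $\mathbb EX=\infty$, then a.s. $e_n\to0$ and $\widehat\lambda_n\to\lambda_F:=1/\mathbb EX^{-1}\in[0,\infty)$.*

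**Proof.** The claims about $\widehat\lambda_n$ and $\widehat\varphi_n$ follow from the strong law and $\mathbb EX\,\mathbb EX^{-1}\in(1,\infty]$. If $\mathbb EX<\infty$, then $\widetilde\varphi_n\to(\mathbb EX)^2/\operatorname{Var}X\in[0,\infty)$. If $\mathbb EX=\infty$, then eventually half of the sample lies below $\overline X_n/2$, so $\widetilde\varphi_n\le8$. In this case $\widehat\varphi_n\to0$ and $\|\bar F_n\|_{\overline X_n}\le\|\bar F\|_{\overline X_n}+\sqrt W\sup|\bar F_n-\bar F|\to0$. ∎

We also need the stable limit theorem. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process, and put $S_\gamma=\sum_j\Gamma_j^{-1/\gamma}$ and $Q_\gamma=\sum_j\Gamma_j^{-2/\gamma}$. If $\bar F(x)\sim cx^{-\gamma}$ with $\gamma<1$, then
$$\Big((cn)^{-1/\gamma}\sum_{j=1}^nX_j,\ (cn)^{-2/\gamma}\sum_{j=1}^nX_j^2\Big)\xrightarrow{\mathcal D}(S_\gamma,Q_\gamma),\tag{7}$$
and the stable variable $S_\gamma$ has a positive density on $(0,\infty)$. If $\gamma=1$, the second coordinate still converges, and $\overline X_n/\log n\to c$ in probability. See LePage et al. (1981) and Feller (1971).

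**Lemma 2.3.** *For $\gamma<1$, the variables $S_\gamma^2/Q_\gamma$ and $S_\gamma^3/Q_\gamma$ have no atoms. The first is unbounded, and $\mathbb P(S_\gamma^2/Q_\gamma<1+\varepsilon,\ S_\gamma<\varepsilon)>0$ for each $\varepsilon>0$.*

**Proof.** Put $u=\Gamma_1^{-1/\gamma}$. Given $\Gamma_2,\Gamma_3,\dots$, the variable $u$ has a density, and prescribing either ratio imposes a non-trivial polynomial equation on $u$. Thus there are no atoms. Unboundedness follows from $S_\gamma^2/Q_\gamma\ge S_\gamma/u\ge j(\Gamma_1/\Gamma_j)^{1/\gamma}$ for all $j$. Finally, $Q_\gamma\ge u^2$ and $S_\gamma\le u+S'$, where $S'=\sum_{j\ge2}(\Gamma_j-\Gamma_1)^{-1/\gamma}$ is a copy of $S_\gamma$ independent of $u$. With positive probability, both $u$ and $S'/u$ are as small as we wish. ∎

## 3 The null distribution for small shape parameters

For $\varphi\ge0$, let the observations be iid. $\mathrm{IG}(1/\varphi,1)$ under $\mathbb P_\varphi$. By scale invariance, the bootstrap law of $T_n$ is its law under $\mathbb P_\varphi$ at the estimated shape. The density is at most $(2\pi x^3)^{-1/2}$, so
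$$\bar F(x)\le x^{-1/2},\qquad M(x)\le2\sqrt x.\tag{8}$$
We use the following classical facts (Tweedie, 1957; Chhikara and Folks, 1989), which extend to $\varphi=0$:
$$\frac{\overline X_n}{n}\sim\mathrm{IG}\Big(\frac1{n\varphi},1\Big),\quad\frac n{\widehat\lambda_n}\sim\chi^2_{n-1},\quad\mathbb E\,\overline X_n^{-1}=\varphi+\frac1n,\quad\operatorname{Var}\overline X_n^{-1}=\frac\varphi n+\frac2{n^2}.\tag{9}$$
For $\varphi>0$, the second and fourth central moments of $X$ are $\varphi^{-3}$ and $3\varphi^{-6}+15\varphi^{-7}$. The calculation in Lemma 2.1 turns (1) into
$$2A+B-\varphi(1-\varphi M)=0,\tag{10}$$
which also holds for $\varphi=0$ by a passage to the limit. For a sample of size $n$,
$$\frac{d\mathbb P_\varphi}{d\mathbb P_0}=\exp\big(n\varphi-\tfrac12(n\varphi)^2L_n\big),\qquad L_n=\overline X_n/n.\tag{11}$$

**Theorem 3.1.** *Let $\varphi=\varphi_n\ge0$ be a bounded sequence, and put $\rho=\varphi+1/n$. Under $\mathbb P_{\varphi_n}$,*

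*(a) $\|U_n^{ML}-(A_n-A)\|^2_{\overline X_n}=O_{\mathbb P}(\rho/n)$ and $T_n^{ML}=O_{\mathbb P}(\sqrt\rho)$;*

*(b) if $n\varphi\ge1$, then $R_n-1=O_{\mathbb P}((n\varphi)^{-1/2})$ and $T_n^{MO}=O_{\mathbb P}(1/\varphi)$.*

**Proof.** (a) By (8), (9) and $\mathbb E[\varphi\overline X_n]\le1$, both $\rho\overline X_n$ and its reciprocal are tight. On $\{1/\ell\le\rho\overline X_n\le\ell\}$, (3) gives $\|g\|^2_{\overline X_n}\le\ell^2\|g\|^2_{\ell/\rho}$. Hence, for random functions $g_n$,
$$\|g_n\|_{\overline X_n}^2=O_{\mathbb P}\Big(\sup_{m\ge1/\rho}\mathbb E\|g_n\|_m^2\Big).\tag{12}$$
By (5) and (10), the function $2(U_n^{ML}-A_n+A)$ equals
$$\widehat\lambda_n(B_n-B)+(\widehat\lambda_n-1)B-(\widehat\varphi_n-\varphi)C_n+\varphi M_n\big(\overline X_n^{-1}-\varphi\big)+\varphi^2(M_n-M).$$
From (9), $\widehat\lambda_n-1=O_{\mathbb P}(n^{-1/2})$, and both $\overline X_n^{-1}-\varphi$ and $\widehat\varphi_n-\varphi$ are $O_{\mathbb P}(\sqrt{\rho/n})$. As $0\le C_n\le1$ and $\varphi M_n\le\varphi\overline X_n$, the third and fourth terms are uniformly $O_{\mathbb P}(\sqrt{\rho/n})$. For the remaining terms, use $\int_0^y(y-x)^2y^{-4}dx=1/(3y)$, $\mathbb EX^{-1}=1+\varphi$ and $\operatorname{Var}\min\{X,x\}\le\operatorname{Var}X$. These give
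$$\mathbb E\|B_n-B\|_m^2\le\frac{1+\varphi}{3mn},\qquad\|B\|_m^2\le\frac{1+\varphi}{3m},\qquad\mathbb E\|\varphi^2(M_n-M)\|_m^2\le\frac{W\varphi}n,$$
and (12) yields the first claim. The second follows from (12) and
$$n\,\mathbb E\|A_n-A\|_m^2\le\int_0^\infty\bar F(mt)w(t)\,dt\le Km^{-1/2}.$$

(b) By (a) and Lemma 2.1, it suffices to bound $R_n-1$. Passing to subsequences, we may assume that $n\varphi$ tends to infinity or is bounded.

In the first case, $\varphi\overline X_n$ and $\varphi^3n^{-1}\sum_j(X_j-1/\varphi)^2$ have mean $1$ and variances $1/(n\varphi)$ and $(2+15/\varphi)/n$. Also $\mathbb E[\varphi^3(\overline X_n-1/\varphi)^2]=1/n$. Thus $\widetilde\lambda_n=1+O_{\mathbb P}((n\varphi)^{-1/2})$, and the same holds for $R_n$.

In the second case, $\overline X_n=O_{\mathbb P}(n)$. On $\{X_{(n)}\le\varepsilon^4n^2\}$ we have $\overline X_n=M_n(\varepsilon^4n^2)$. By (8), (9) and Markov's inequality,
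$$\mathbb P(X_{(n)}\le\varepsilon^4n^2)\le\mathbb P(\overline X_n\le\varepsilon n)+2\varepsilon\le(n\rho+2)\varepsilon.$$
Since $s_n^2\ge(X_{(n)}-\overline X_n)^2/n$, we obtain $s_n^{-2}=O_{\mathbb P}(n^{-3})$, and so $R_n=O_{\mathbb P}(1)$. ∎

Let $\nu(dy)=(2\pi y^3)^{-1/2}dy$ and $\mathbb H=L^2((0,\infty),ds/(1+s))$. The bound $\|\xi(\cdot,y)\|_{\mathbb H}^2\le\log(1+y)$ shows that $y\mapsto\|\xi(\cdot,y)\|_{\mathbb H}$ belongs to $L^2(\nu)\cap L^4(\nu)$. Hence there is a centered Gaussian element $\mathcal G$ of $\mathbb H$ with covariance kernel $\int\xi(s,y)\xi(t,y)\,\nu(dy)$. Let $N$ be an independent standard normal variable.

**Theorem 3.2.** *If $n\varphi_n\to0$, then under $\mathbb P_{\varphi_n}$,*
$$n^{3/4}U_n^{ML}(\overline X_n\,\cdot)\xrightarrow{\mathcal D}|N|^{1/2}\mathcal G\quad\text{in }L^2(w(t)\,dt).$$
*In particular, $\sqrt n\,T_n^{ML}\xrightarrow{\mathcal D}|N|\,\|\mathcal G\|_1^2$.*

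**Proof.** By (11), the total variation distance between the two sample laws is at most $e^{n\varphi_n}-1\to0$. We may therefore work under $\mathbb P_0$, where $L_n$ has the law of $N^{-2}$. Put $G_n(s)=n^{3/4}(A_n-A)(ns)$. We first show that $(G_n,L_n)\xrightarrow{\mathcal D}(\mathcal G,N^{-2})$ in $\mathbb H\times(0,\infty)$.

The law of $X/n$ is $n^{-1/2}\nu_n$, where $\nu_n(dy)=e^{-1/(2ny)}\nu(dy)$ increases to $\nu$. For an orthonormal basis $(h_i)$ of $\mathbb H$,
$$\sum_{i>d}\mathbb E\langle G_n,h_i\rangle^2\le\int\sum_{i>d}\langle\xi(\cdot,y),h_i\rangle^2\,\nu(dy).$$
The right side is finite and tends to zero as $d\to\infty$, so $(G_n)$ is tight.

Fix $h\in\mathbb H$ and $u\in\mathbb R$, and put $\tau(y)=\langle\xi(\cdot,y),h\rangle$. Then $\langle G_n,h\rangle+uL_n$ is a sum of $n$ independent copies of $\eta+\zeta$, where
$$\eta=n^{-1/4}\big(\tau(X/n)-\mathbb E\tau(X/n)\big),\qquad\zeta=uX/n^2.$$
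By (8), $(\mathbb E\tau(X/n))^2=\langle A(n\,\cdot),h\rangle^2=O(n^{-1}\log n)$. Hence $n\mathbb E\eta^2\to\int\tau^2d\nu$, while $n\mathbb E\eta^4\le16n^{-1/2}\int\tau^4d\nu\to0$. It follows that $n\mathbb E(e^{i\eta}-1)\to-\frac12\int\tau^2d\nu$. The Lévy characteristic function $\exp(-\sqrt{-2iu})$ gives $n\mathbb E(e^{i\zeta}-1)\to-\sqrt{-2iu}$. By Hölder's inequality,
$$n\,\mathbb E\big|(e^{i\eta}-1)(e^{i\zeta}-1)\big|\le(n\mathbb E\eta^4)^{1/4}\big(2n\,\mathbb E\min\{2,|\zeta|\}\big)^{3/4}\to0,$$
because the last factor is bounded by (8). Thus $(\mathbb Ee^{i(\eta+\zeta)})^n$ tends to the product of the two limiting characteristic functions. This proves the joint convergence.

Since $w(t)\le K/(1+t)$, the dilations $g\mapsto g(l\,\cdot)$ map $\mathbb H$ into $L^2(w(t)\,dt)$ with norms locally bounded in $l$. Approximating $g$ by continuous functions of compact support shows that $(g,l)\mapsto g(l\,\cdot)$ is continuous. Therefore $G_n(L_n\,\cdot)\xrightarrow{\mathcal D}\mathcal G(N^{-2}\,\cdot)$. The covariance kernel shows that $\mathcal G(l\,\cdot)$ has the law of $l^{-1/4}\mathcal G$. By Theorem 3.1(a), $n^{3/4}U_n^{ML}(\overline X_n\,\cdot)-G_n(L_n\,\cdot)$ has norm $O_{\mathbb P}(n^{-1/4})$, and the claim follows. ∎

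Let $\kappa_\alpha$ be the $(1-\alpha)$-quantile of $|N|\,\|\mathcal G\|_1^2$. As $\mathcal G\ne0$ a.s., the distribution function of this variable is continuous and strictly increasing on $[0,\infty)$. Thus $\alpha\mapsto\kappa_\alpha$ maps $(0,1)$ onto $(0,\infty)$.

For the MO statistic, put $L=\frac2\pi S_{1/2}$, $Q=\frac4{\pi^2}Q_{1/2}$ and
$$p(\theta)=\mathbb E\big[\mathbf 1\{L^3>2Q\}\,e^{\theta-\theta^2L/2}\big],\qquad\theta>0.$$

**Theorem 3.3.** *If $n\varphi_n\to\theta\in(0,\infty)$ and $t_n\to W/4$, then $\mathbb P_{\varphi_n}(T_n^{MO}>nt_n)\to p(\theta)$. The function $p$ is real analytic, $p(1)>0.11$, and $p(\theta)\to0$ as $\theta\to\infty$.*

**Proof.** Under $\mathbb P_0$, (7) with $c^2=2/\pi$ and $\widehat\lambda_n\to1$ give $(L_n,R_n)\xrightarrow{\mathcal D}(L,L^3/Q)$. By (11), under $\mathbb P_{\varphi_n}$ the ratio $R_n$ converges in distribution to a variable $\mathcal R$ whose law is that of $L^3/Q$ after tilting by $e^{\theta-\theta^2L/2}$. This law has no atoms and is concentrated on $(0,\infty)$.

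By (8), $\mathbb E\|\bar F_n\|_m^2\le Km^{-1/2}$. Together with (12) and $\widehat\varphi_n\to0$, this gives $e_n\to0$ in probability. So (6) yields $T_n^{MO}/n\xrightarrow{\mathcal D}\frac W4(\mathcal R-1)^2$, and $\mathbb P(|\mathcal R-1|>1)=p(\theta)$.

Analyticity holds because $e^{-\theta}p(\theta)$ is a Laplace transform evaluated at $\theta^2/2$. After tilting with $\theta=1$, the variable $L$ has the law $\mathrm{IG}(1,1)$. Since $Q\le L^2$, we get, with $\Phi$ the standard normal distribution function,
$$p(1)\ge\int_2^\infty f(x;1,1)\,dx=\Phi(-1/\sqrt2)-e^2\Phi(-3/\sqrt2)=0.1145\ldots$$
If $p(\theta)$ did not tend to zero, a diagonal choice would give a subsequence with $\varphi_n\to0$, $n\varphi_n\to\infty$ and $\mathbb P_{\varphi_n}(R_n>2)\not\to0$. This contradicts Theorem 3.1(b). ∎

## 4 A functional law of large numbers without moments

The first lemma is a moment-free form of the characterization (1). It uses the differential equation underlying the density approach of Betsch and Ebner (2021).

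**Lemma 4.1.** *For every alternative, the functions $1,B,M,A$ are linearly independent modulo Lebesgue null sets.*

**Proof.** By Fubini's theorem,
$$A(x)=\bar F(x)-\frac32\,\mathbb E\frac{(X-x)_+}X=\bar F(x)-\frac32\,x\int_x^\infty\frac{\bar F(y)}{y^2}\,dy.\tag{13}$$
Let $f=F'$ in the sense of distributions on $(0,\infty)$. Then $B''=x^{-2}f$, $M''=-f$ and $A''=-f'-\frac3{2x}f$. Suppose that $a_0+a_1B+a_2M+a_3A=0$ almost everywhere.

If $a_3=0$, then $(a_1x^{-2}-a_2)f=0$. Non-degeneracy forces $a_1=a_2=0$, and then $a_0=0$.

Otherwise, normalize $a_3=1$. Then $f'=(a_1x^{-2}-a_2-\frac3{2x})f$, so $f$ is a multiple of $x^{-3/2}\exp(-a_1/x-a_2x)$. Integrability requires $a_1>0$ and $a_2\ge0$. The law is then inverse Gaussian or Lévy, a contradiction. ∎

**Theorem 4.2.** *For every alternative there is a $\delta>0$ such that a.s., for all large $n$,*
$$\min\{T_n^{ML},T_n^{MO}\}\ge\delta n/\overline X_n.$$

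**Proof.** The linear relations among $1,B,M,A$ that hold on $I=[1/\ell,\ell]$ form a subspace of $\mathbb R^4$ which decreases with $\ell$. By Lemma 4.1, it is trivial for some $\ell$. By the strong law in $L^2(I)$, the Gram matrix of $1,B_n,M_n,A_n$ converges a.s. to a positive definite matrix.

By (5), $U_n$ is a linear combination of these four functions in which $A_n$ has coefficient $1$. So $\int_IU_n^2$ is at least the smallest eigenvalue of the Gram matrix. Finally, $T_n\ge n\overline X_n^{-1}w(\ell/\overline X_n)\int_IU_n^2$ and $\overline X_n\to\mathbb EX\in(0,\infty]$. ∎

A finer result requires control of the sampling error at the random scale $\overline X_n$, which need not concentrate. The next inequality holds at all scales simultaneously.

**Lemma 4.3.** *There is a constant $K$, depending only on $w$, such that $\|\bar F^{2/5}\|_m\le K\|A\|_m^{9/25}$ for all $F$ and all $m>0$.*

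**Proof.** Put $g(x)=x^{3/2}\int_x^\infty\bar F(y)y^{-2}dy$. Then $\frac12\sqrt x\,\bar F(2x)\le g(x)\le\sqrt x$, and $g'(x)=-x^{-1/2}A(x)$ almost everywhere by (13). For $0<t\le1$, this gives
$$\bar F(mt)\le\sqrt{8/t}\int_0^1s^{-1/2}|A(ms)|\,ds.$$
Apply Hölder's inequality with exponents $20/11$ and $20/9$, and use $|A|\le1$. The integral is then at most $11^{11/20}(\|A\|_m^2/w(1))^{9/20}$. By monotonicity of $\bar F$,
$$\bar F(mt)\le K\max\{1,t^{-1/2}\}\,\|A\|_m^{9/10},\qquad t>0.$$
Raise this to the power $4/5$ and integrate against $w$. ∎

For an alternative with $\mathbb EX=\infty$, define
$$D=A+\tfrac12\lambda_FB,\qquad Z_n=n^{3/2}\|D\|_{\overline X_n}^2.$$
The function $D$ is deterministic, so $Z_n$ depends on the data only through their mean. Lemma 4.1 gives $\|D\|_1>0$, and $\lambda_FB(x)\le\min\{1,\lambda_F/(4x)\}$. By (3), for $m\ge1$,
$$\|D\|_m^2\ge\|D\|_1^2/m,\qquad\|\lambda_FB\|_m^2\le\lambda_F/m,\qquad\text{and hence}\quad\|A\|_m\le K\|D\|_m.\tag{14}$$

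**Theorem 4.4.** *For every alternative with $\mathbb EX=\infty$,*
$$\frac{1+\sqrt n\,T_n^{ML}}{1+Z_n}\xrightarrow{\mathbb P}1.$$

**Proof.** We have $U_n^{ML}-D=(A_n-A)+\frac12(J_n-\lambda_FB)$. By Lemma 2.2, (4) and dominated convergence, $\int_0^\infty(\widehat\lambda_nB_n-\lambda_FB)^2dx\to0$ a.s. Also $\widehat\varphi_n=O(1/\overline X_n)$ and $\overline X_n\to\infty$ a.s. Thus (3) and (14) give
$$n^{3/4}\|J_n-\lambda_FB\|_{\overline X_n}=o\big(n^{3/4}\overline X_n^{-1/2}\big)=o\big(\sqrt{Z_n}\big)\quad\text{a.s.}$$
By the Chibisov–O'Reilly theorem (Shorack and Wellner, 1986, Chapter 11), the uniform empirical process divided by $u^{2/5}$ is bounded in probability, uniformly in $u\in(0,1)$. The quantile transformation therefore gives
$$\Xi_n:=\sup_{x>0}\sqrt n\,|\bar F_n(x)-\bar F(x)|\big/\bar F(x)^{2/5}=O_{\mathbb P}(1).$$
By (13), $|A_n-A|\le\frac52\Xi_nn^{-1/2}\bar F^{2/5}$. When $\overline X_n\ge1$, Lemma 4.3 and (14) yield
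$$n^{3/4}\|A_n-A\|_{\overline X_n}\le K\Xi_nn^{1/4}\|D\|_{\overline X_n}^{9/25}=K\Xi_nn^{-1/50}Z_n^{9/50}.$$
Altogether, $|(\sqrt n\,T_n^{ML})^{1/2}-Z_n^{1/2}|=o_{\mathbb P}(1)\sqrt{1+Z_n}$. The claim follows because $u\mapsto\sqrt{1+u^2}$ has Lipschitz constant $1$. ∎

## 5 The bootstrap procedure and consistency results

We have $c_n\le t$ exactly when at most $\alpha b$ bootstrap values exceed $t$. Chebyshev's inequality, applied conditionally on the data, gives the following principle for deterministic sets $\Theta_n$ and thresholds $t_n(\varphi)$.

> **(B)** If $\limsup_n\sup_{\varphi\in\Theta_n}\mathbb P_\varphi(T_n>t_n(\varphi))<\alpha$, then w.h.p. $c_n\le t_n(\varphi)$ whenever the estimated shape $\varphi$ lies in $\Theta_n$. If $\liminf_n\inf_{\varphi\in\Theta_n}\mathbb P_\varphi(T_n>t_n(\varphi))>\alpha$, the same holds with $c_n>t_n(\varphi)$.

The results of Section 3 hold along arbitrary sequences of shapes, which supplies the uniformity needed in (B). In particular, Lemma 2.2, (2) and Theorem 3.1 show that, for each alternative, w.h.p.
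$$c_n^{ML}\le K\big(\overline X_n^{-1/2}+n^{-1/2}\big),\qquad c_n^{MO}\le K/\widetilde\varphi_n\le Kn.\tag{15}$$

**Theorem 5.1.** *Fix an alternative and a deterministic sequence $(m_n)$.*

*(a) If $m_n=o(n^{3/2})$, then $\mathbb P(T_n^{ML}\le c_n^{ML},\ \overline X_n\le m_n)\to0$.*

*(b) If $m_n/n\to\infty$, then $\mathbb P(T_n^{MO}\le c_n^{MO},\ \overline X_n>m_n)\to0$.*

*(c) The ML test is consistent if $\mathbb EX^{2/5}<\infty$, and the MO test is consistent if $\mathbb EX<\infty$.*

**Proof.** (a) By Theorem 4.2 and (15), w.h.p.
$$c_n^{ML}/T_n^{ML}\le K\big(\overline X_n^{1/2}n^{-1}+\overline X_nn^{-3/2}\big).$$
The right side tends to zero uniformly on $\{\overline X_n\le m_n\}$.

(b) This is trivial if $\mathbb EX<\infty$. Otherwise, $e_n\to0$ and $H_n\to\mathbb EX^{-1}\in(0,\infty]$ a.s. On $\{\overline X_n>m_n\}$, (2) gives $R_n\ge(m_nH_n-1)/n\to\infty$. By (6), $T_n^{MO}/n\to\infty$ on these events, while $c_n^{MO}\le Kn$ w.h.p.

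(c) If $\mathbb EX^{2/5}<\infty$, the Marcinkiewicz–Zygmund law gives $\overline X_n=o(n^{3/2})$ a.s. Hence $\overline X_n\le m_n$ w.h.p. for some $m_n=o(n^{3/2})$, and (a) applies. If $\mathbb EX<\infty$, then $n\widetilde\varphi_n\ge\sum_jX_j/X_{(n)}\to\infty$ a.s. Thus $c_n^{MO}=o_{\mathbb P}(n)$, and Theorem 4.2 applies. ∎

Part (c) proves sufficiency in Theorem 1.1. It covers, for instance, the exponential law, which Allison et al. (2019) simulate but which violates their condition $\mathbb EX^{-1}<\infty$. Parts (a) and (b) with $m_n=n^{5/4}$ prove Theorem 1.3.

We now describe the power of the ML test under an arbitrary alternative with infinite mean.

**Theorem 5.2.** *For every alternative with $\mathbb EX=\infty$ and every $\varepsilon>0$,*
$$\mathbb P(Z_n>\kappa_\alpha+\varepsilon)-o(1)\le\beta_n^{ML}\le\mathbb P(Z_n>\kappa_\alpha-\varepsilon)+o(1).$$
*Consequently, the ML test is consistent at every level if, and only if, $Z_n\to\infty$ in probability. Its power tends to zero at every level if, and only if, $Z_n\to0$ in probability.*

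**Proof.** On $\{\overline X_n\le n^{5/4}\}$, w.h.p. the test rejects by Theorem 5.1(a), and $Z_n\ge\|D\|_1^2n^{1/4}$ by (14).

On the complement, w.h.p. $\widehat\varphi_n\le Kn^{-5/4}$. Theorem 3.2 and (B) then give $|\sqrt n\,c_n^{ML}-\kappa_\alpha|\le\varepsilon/2$. By Theorem 4.4, w.h.p. the test rejects if $Z_n>\kappa_\alpha+\varepsilon$ and accepts if $Z_n\le\kappa_\alpha-\varepsilon$.

The last assertions hold because $\kappa_\alpha$ ranges over $(0,\infty)$. ∎

For the MO test, the decisive quantity is $n\widetilde\varphi_n$.

**Lemma 5.3.** *Consider an alternative with $\mathbb EX=\infty$, and let $\Theta\subset(0,\infty)$ be compact.*

*(a) If $p>\alpha$ on $\Theta$, then $\mathbb P(T_n^{MO}>c_n^{MO},\ n\widetilde\varphi_n\in\Theta,\ R_n\le2)\to0$.*

*(b) If $p<\alpha$ on $\Theta$ and $R_n\to0$ in probability, then $\mathbb P(T_n^{MO}\le c_n^{MO},\ n\widetilde\varphi_n\in\Theta)\to0$.*

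**Proof.** By (6) and Lemma 2.2, there are numbers $t_n\to W/4$ such that w.h.p. $R_n\le2$ implies $T_n^{MO}\le nt_n$. By Theorem 3.3 and (B), w.h.p. $n\widetilde\varphi_n\in\Theta$ implies $c_n^{MO}>nt_n$. This proves (a). In (b), $T_n^{MO}/n\to W/4$ in probability. Choose $t_n\to W/4$ with $T_n^{MO}>nt_n$ w.h.p., and use the first half of (B). ∎

## 6 Alternatives that are not detected

### 6.1 Sharpness of the moment conditions

The following construction completes the proof of Theorem 1.1.

**Theorem 6.1.** *Let $r\in\{2/5,1\}$, and let $\psi\ge0$ be non-decreasing with $\liminf_{x\to\infty}\psi(x)/x^r=0$. Let $\Lambda_0$ be a law with a density supported in $[1/x_0,x_0]$, and let $\varepsilon\in(0,1)$. There are an alternative and a sequence $n_k\to\infty$, neither depending on $w$ or $\alpha$, with the following properties.*

*(i) The alternative has a density, satisfies $\mathbb E\psi(X)<\infty$, and is within total variation distance $\varepsilon$ of $\Lambda_0$.*

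*(ii) If $r=2/5$, then $\beta_{n_k}^{ML}\to0$ for every $\alpha$.*

*(iii) If $r=1$, then $\beta_{n_k}^{MO}\to0$ for every $\alpha\le0.1$.*

**Proof.** Put $n_0=1$. Given $x_{k-1}$ and $n_{k-1}$, associate with a candidate $x_k$ the numbers
$$y_k=x_ke^{-k^4},\qquad n_k=\Big\lfloor\Big(\frac{y_k}{kx_{k-1}}\Big)^r\Big\rfloor,\qquad q_k=\frac k{n_k}.$$
For fixed $k$, the ratio $n_k/x_k^r$ has a positive limit as $x_k\to\infty$. By the assumption on $\psi$, we can choose $x_k$ such that
$$n_k\ge2^kk\,n_{k-1}/\varepsilon,\qquad q_k\psi(x_k)\le2^{-k},\qquad x_k^r\le n_k^{3/2}.$$
Then $\sum_{k\ge1}q_k\le\varepsilon$, $\sum_{j>k}q_j\le2^{-k}/n_k$ and $y_k\ge kx_{k-1}n_k^{1/r}$.

Let $\Lambda_k$ be the law of $x_ke^{-k^4V}$, where $V$ is uniform on $(0,1)$. It is supported in $[y_k,x_k]$. Define
$$\mathbb P^X=\Big(1-\sum_{k\ge1}q_k\Big)\Lambda_0+\sum_{k\ge1}q_k\Lambda_k.$$
This law has a density and no mass near zero, so it is an alternative. Moreover, $\mathbb E\psi(X)\le\psi(x_0)+1$ and $\mathbb EX\ge\sum_kq_ky_k=\infty$. This proves (i).

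Let $n=n_k$ and $k\to\infty$. W.h.p., the sample contains between $1$ and $2k$ observations from $\Lambda_k$, and none from any $\Lambda_j$ with $j>k$.

(ii) On this event, $\overline X_n\ge y_k/n\ge kx_{k-1}n^{3/2}$. For $x\ge x_{k-1}$ we have $|A(x)|\le\bar F(x)\le2k/n$. Therefore $\|A\|_m^2\le x_{k-1}/m+4Wk^2/n^2$, and (14) gives
$$Z_n\le K\big(k^{-1}+k^2n_k^{-1/2}\big)\to0.$$
Theorem 5.2 proves the claim.

(iii) The expected number of pairs of observations from $\Lambda_k$ whose ratio lies in $[k^{-2},k^2]$ is at most $\frac{k^2}2\cdot\frac{4\log k}{k^4}\to0$. So w.h.p. the observations other than the largest have sum at most
$$2k\cdot X_{(n)}/k^2+nx_{k-1}\le3X_{(n)}/k.$$
By (2), $n\widetilde\varphi_n\to1$ in probability, and w.h.p.
$$R_n\le\widetilde\varphi_n\overline X_nH_n\le\frac2n\cdot\frac{4x_k}n\cdot x_0\le8x_0n^{-1/2}.$$
Since $p>0.1$ near $1$, Lemma 5.3(a) proves the claim. ∎

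**Remark 6.2.** Allison et al. (2019) ask for a data-driven choice of the tuning parameter $a$. The alternatives above do not depend on the weight. They therefore defeat every rule that rejects only if at least one of finitely many fixed tests rejects, provided these tests use the same estimator (and levels of at most $0.1$ in the MO case). Such a selection from a fixed finite grid cannot lower either threshold.

### 6.2 Pareto-type tails

**Proof of Theorem 1.2.** (a) For $\gamma\ge1/2$, use Theorem 5.1(c). Let $\gamma<1/2$. By (13),
$$m^\gamma A(mt)\to c\,d_\gamma t^{-\gamma}\quad(m\to\infty),\qquad d_\gamma=\frac{2\gamma-1}{2\gamma+2}\ne0,$$
and $m^\gamma|A(mt)|\le Kt^{-\gamma}$. Dominated convergence and (14) give
$$\|D\|_m^2\sim c^2d_\gamma^2\,m^{-2\gamma}\int_0^\infty t^{-2\gamma}w(t)\,dt.$$
By (7),
$$n^{1/2-2\gamma}Z_n\xrightarrow{\mathcal D}d_\gamma^2\,S_\gamma^{-2\gamma}\int_0^\infty t^{-2\gamma}w(t)\,dt.$$
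Theorem 5.2 now gives the claims for $\gamma\ne1/4$. Since $d_{1/4}=-1/5$, for $\gamma=1/4$ it gives
$$\lim_{n\to\infty}\beta_n^{ML}=\mathbb P\Big(S_{1/4}^{-1/2}\int_0^\infty t^{-1/2}w(t)\,dt>25\,\kappa_\alpha\Big)\in(0,1).\tag{16}$$

(b) For $\gamma>1$, use Theorem 5.1(c). For $\gamma<1/2$, use (7) and Theorem 5.1(b) with $m_n=n\log n$. In the remaining cases we use the bound
$$R_n\le(n\widetilde\varphi_n)\,H_n\,n^{-2}\sum_{j=1}^nX_j,\qquad H_n\to\mathbb EX^{-1}<\infty.$$

If $\gamma=1$, then $n\widetilde\varphi_n/\log^2n\xrightarrow{\mathcal D}1/Q_1$, and so $R_n\to0$ in probability. Thus $T_n^{MO}/n\to W/4$ by (6), and $c_n^{MO}/n\to0$ by (15), both in probability. The test is consistent.

If $1/2<\gamma<1$, then $n\widetilde\varphi_n\xrightarrow{\mathcal D}S_\gamma^2/Q_\gamma$, and again $R_n\to0$ in probability. The set $\{p=\alpha\}$ is countable, since $p$ is analytic and non-constant. By Lemma 2.3, it is a null set for the limit law. Exhaust the open sets $\{p<\alpha\}$ and $\{p>\alpha\}$ by the interiors of compact subsets. Lemma 5.3 and the portmanteau theorem give
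$$\lim_{n\to\infty}\beta_n^{MO}=\mathbb P\big(p(S_\gamma^2/Q_\gamma)<\alpha\big).\tag{17}$$
For $\alpha\le0.1$, this limit lies in $(0,1)$ by Lemma 2.3 and Theorem 3.3.

If $\gamma=1/2$, choose $\varepsilon>0$ such that $p>0.1$ on $[1,1+\varepsilon]$ and $\varepsilon(1+\varepsilon)c^2\,\mathbb EX^{-1}<2$. Then (7) and Lemma 2.3 give
$$\liminf_{n\to\infty}\mathbb P(n\widetilde\varphi_n\le1+\varepsilon,\ R_n\le2)\ge\mathbb P\big(S_{1/2}^2/Q_{1/2}<1+\varepsilon,\ S_{1/2}<\varepsilon\big)>0.$$
By Lemma 5.3(a), $\limsup_n\beta_n^{MO}<1$. ∎

### 6.3 Arbitrary integrable weights

Allison et al. (2019) do not require the weight to be bounded or monotone. The next result covers every weight they admit.

**Theorem 6.3.** *Let $w$ be any positive, continuous and integrable function on $(0,\infty)$. There is an alternative for which $\beta_n^{ML}\to0$ at every level.*

**Proof.** We use a tail so heavy that the maximum dominates the sum, a phenomenon going back to Darling (1952). Choose $\varepsilon_n\in(0,1)$ with $\int_0^{\varepsilon_n}w(t)\,dt\le n^{-2}$, and put
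$$h(v)=\exp\int_1^v\max_{n\le u^2}\log(n^3/\varepsilon_n)\,du,\qquad v\ge1.$$
Then $h(v+1)\ge n^3\varepsilon_n^{-1}h(v)$ for $v\ge\sqrt n$. Let $X_j=h(1/V_j)$, with iid. uniform $V_j$. This law is non-degenerate and supported in $[1,\infty)$, so it is an alternative.

The two largest values of $1/V_j$, divided by $n$, converge in distribution to $(1/\Gamma_1,1/\Gamma_2)$. Hence w.h.p. they exceed $\sqrt n$ and differ by more than $1$. In that case
$$\varepsilon_n\overline X_n\ge\varepsilon_nX_{(n)}/n\ge n^2X_{(n-1)}\ge n^2.$$
For $t\ge\varepsilon_n$, at most one observation exceeds $\overline X_nt$, so (4) and (5) give $|U_n^{ML}(\overline X_nt)|\le1/n+\widehat\lambda_n/n^2$. For smaller $t$, we have $|U_n^{ML}|\le2+\widehat\varphi_n$. Thus $T_n^{ML}=O_{\mathbb P}(1/n)$, and w.h.p. $\widehat\varphi_n\le Kn^{-2}$.

Under $\mathbb P_{\varphi_n}$ with $n\varphi_n\to0$, Theorem 3.2, applied with the weight $e^{-t}$, shows that
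$$\frac{\sqrt n\,T_n^{ML}}{\min_{[1,2]}w}\ge n^{3/2}\int_1^2U_n^{ML}(\overline X_nt)^2dt\xrightarrow{\mathcal D}|N|\int_1^2\mathcal G(t)^2dt.$$
The limit is a.s. positive. By (B), w.h.p. $c_n^{ML}>n^{-3/4}>T_n^{ML}$. ∎

## 7 Conclusions

For the weights proposed by Allison et al. (2019), their consistency theorem extends to all alternatives with $\mathbb EX^{2/5}<\infty$ under maximum likelihood estimation, and to all alternatives with $\mathbb EX<\infty$ under moment estimation. The first moment condition cannot be weakened at any level, and the second cannot be weakened at levels up to $10\%$. No admissible weight makes the ML test consistent against all alternatives. Combining the two estimators does, because the ML test can fail only when $\overline X_n$ is of order $n^{3/2}$ or more, and the MO test only when it is of order $n$ or less.

Our results are asymptotic, and we have not studied the sample sizes at which these effects become visible. Two theoretical questions remain open. One is to find a counterpart of Theorem 5.2 for the MO test under arbitrary alternatives. The other is to determine the best moment threshold when the tuning parameter varies with $n$.
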